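# Congestion in Place of Fines: Misbehavior Inspection without Money or Commitment at a Heavily Loaded V2I Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority at a highway bottleneck can be granted according to the class that a vehicle reports over a Vehicle-to-Infrastructure (V2I) link. We ask whether these reports can be kept honest when lying is free, there are no tolls or fines, and the operator commits neither to inspect nor to punish. We study a signaling game at an M/M/1 bottleneck with load $1-\varepsilon$ and any fixed number of classes. Vehicles do not see the queue, and inspections are costly but use no capacity.

For an operator who counts every vehicle's delay, we determine exactly which finite-outcome inspection technologies admit equilibria whose misbehavior rate vanishes as $\varepsilon\to0$. For these technologies the least equilibrium rate is $\Theta(1/\ln(1/\varepsilon))$, and some equilibrium has social cost within an additive $O(1/\ln(1/\varepsilon))$ of the full-information optimum. A test that only confirms or refutes a claim qualifies. With three or more classes, a test that reveals the class does not.

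Suppose instead that the operator counts only compliant vehicles and that any false claim can be exposed. Then all equilibria in which each class is truthful with probability bounded away from zero have misbehavior rate $\Theta(\varepsilon^2/\ln(1/\varepsilon))$. Such equilibria exist. Their inspection rate is asymptotically the least with which even a committed operator could obtain vanishing misbehavior and bounded priority delays.

## 1. Introduction

V2I communication lets a highway operator give priority to buses, carpools and other vehicles whose delay is costly. The road-side unit learns a vehicle's class from a message, and the message can be false. Wu, Jin, Amin and Jaillet [1] modeled this as a signaling game with two classes, two congestible servers, an inspection cost $p$ and a fine $F$. Their operator cannot commit to inspect, and she inspects only if at least a share $p/F$ of the priority signals is false. Whenever inspection is needed, a bounded fine therefore leaves a floor under misbehavior, as it does in tax auditing [2]. One would expect enforcement to be hardest near capacity, where a false message gains the most.

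In this paper we show that heavy congestion can remove the floor. We keep the signals, the discretionary inspection and the M/M/1 congestion of [1], and we drop the fine and the cost of tampering. The operator watches the queue at a single bottleneck. She decides whom to inspect and whom to release, and each decision must be optimal when she makes it. Vehicles travel once and do not see the queue. Inspection uses no road capacity.

Earlier ways of eliciting priority classes rely on prices [3], repeated interaction [4], or an aversion to lying [5], which the seminar abstract [6] combines with random inspection. Others rely on a commitment to demote jobs that overrun their declared size [7]. Allocation with costly audits and no money has been studied for a committed planner in static [8], repeated [9] and queueing [10] models. We know of no earlier result that obtains vanishing misreporting in a priority queue with none of these instruments.

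Three ideas that we use are known. A customer who is kept last bears the full marginal delay of his arrival [11, 12]. Costly triage of nonstrategic customers pays when many are waiting [13]. A receiver without commitment may prefer lie detection to learning the state, as Sadakane and Tam [14] showed in a static model with one sender.

Let the load be $1-\varepsilon$, and write $L=\ln(1/\varepsilon)$. Our results concern perfect Bayesian equilibria (PBE) as $\varepsilon\to0$.

Theorem 1 treats an *impartial* operator, who minimizes social cost. Misbehavior can vanish if and only if the inspection technology satisfies one condition: every vehicle that overstates its class must, with positive probability, produce evidence that rules out the claimed class but not the lowest class. The least misbehavior rate is then of order $1/L$. We find its leading constant for two classes with an exact test.

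Theorem 2 treats a *protective* operator, who counts only the delay of compliant vehicles, and a technology that can expose any false claim. It gives the exact asymptotics of all equilibria in which each class is truthful with probability bounded away from zero. Misbehavior is of order $\varepsilon^2/L$. Inspection is of order $\varepsilon/L$, and its constant matches a lower bound that holds even with commitment.

Both results come from a separation of scales. An honest vehicle of the lowest class waits about $1/\varepsilon$, while a vehicle that is kept last waits about $1/\varepsilon^2$. An inspection probability of order $\varepsilon$ is therefore enough to deter. The operator then needs to inspect only when the queue is unusually long, and at such times even an unlikely lie is worth checking.

## 2. Modeling Misbehavior at a Bottleneck

Vehicles arrive as a Poisson process of rate $\rho=1-\varepsilon$, where $0<\varepsilon\le1/2$. Each vehicle independently has class $i\in\{1,\dots,K\}$ with probability $\theta_i>0$, and $K\ge2$. A unit of class-$i$ delay costs society $c_i$, where $c_1>\dots>c_K>0$. Put $\Delta=c_1-c_K$.

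The bottleneck offers *slots* as an independent Poisson process of rate 1. Each slot releases one waiting vehicle, chosen by the operator. A vehicle's delay is the time from its arrival to its release.

An arriving vehicle sends a signal $j\in\{1,\dots,K\}$, and it *misbehaves* if $j$ is not its class. The signal $K$ asks for no priority and is not inspected. The signals $j<K$ are *claims*.

Inspecting a class-$i$ vehicle that claims $j$ returns an independent outcome from a finite set, with law $P_{ij}$ and support $\Omega_{ij}$. The family $(P_{ij})$ is the *technology*. An outcome outside $\Omega_{jj}$ *exposes* the claim. Let
$$d_{ij}=1-P_{ij}(\Omega_{jj}),\qquad d_j=d_{Kj}.$$
The *pass/fail test* reports whether $i=j$. The *revealing test* reports $i$.

We assume the following.

- **(A1)** No vehicle is turned away, and no slot is wasted while a vehicle waits.
- **(A2)** There are no payments or lying costs. Each vehicle travels once, does not observe the queue, and minimizes its expected delay.
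- **(A3)** A claim can be inspected once, on arrival. Inspection costs $p>0$ and takes no time.

**Remark 1.** In [1], each class has its own server and the signal determines the server. Here the capacity is pooled and the operator allocates it slot by slot. Her only sanction is to let other vehicles go first.

All parameters except $\varepsilon$ are fixed. The letter $C$ denotes constants that do not depend on $\varepsilon$.

Take an independently thinned substream of the arrivals, of rate $\lambda$. Let $Q$ be the queue that it would form if it had all the slots to itself. We use two standard facts.

- **(Q1)** In stationarity, $\Pr(Q\ge n)=\lambda^n$ and $\mathbb EQ=\lambda/(1-\lambda)$. Starting from $n$, the queue empties in mean time $n/(1-\lambda)$.
- **(Q2)** At least $Q$ vehicles of the substream are waiting in the actual system. If a group of vehicles belongs to the substream and has priority over all other vehicles, at most $Q$ of its members are waiting.

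We write $N$, $U$ and $T$ for the queues $Q$ fed by all vehicles, by claims, and by truthful vehicles, respectively. By (A1), $N$ is the actual queue length under every strategy.

With known classes, strict priority by class is optimal, by (Q2). Put $\Theta_j=\theta_1+\dots+\theta_j$. The resulting class delays and social cost per unit time are
$$W_j^*=\frac1{(1-\rho\Theta_{j-1})(1-\rho\Theta_j)},\qquad J^*=\frac{c_K\rho}{\varepsilon}+\rho\sum_{j<K}\theta_j(c_j-c_K)W_j^* .$$
The delays $W_1^*<\dots<W_{K-1}^*$ converge to distinct finite limits as $\varepsilon\to0$.

## 3. Signaling game for inspection and release

A class-$i$ vehicle sends $j$ with probability $s_{ij}$. The *misbehavior rate* is $m=\sum_i\theta_i(1-s_{ii})$. Let $q_j$ be the share of signals $j$ that are false. Let $a$ be the arrival rate of claims, so that $a\le1-\theta_K+m$.

The operator pays $p$ per inspection. For each waiting vehicle she also pays a *weight* per unit time.

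- An *impartial* operator gives every class-$i$ vehicle the weight $c_i$.
- A *protective* operator gives it the weight $c_i$ if it is truthful and $0$ otherwise.

Let $\underline w$ be the least possible weight, which is $c_K$ in the first case and $0$ in the second. In both cases, the social cost $J$ per unit time counts the delay of all vehicles and the cost of inspection.

The operator's strategy chooses inspections and releases, possibly at random, from what she has observed in the current busy period. The system regenerates whenever it empties, so it has a stationary regime.

Consider a class-$i$ vehicle that arrives in this regime and sends $j$. Let $W_{ij}$ be its expected delay, and let $\sigma_j$ be the probability that it is inspected. The delay $W_{iK}$ does not depend on $i$, and we denote it by $W_K$.

The operator's belief about a vehicle depends on its signal and on its inspection outcome, if any. We call this pair the vehicle's *status*. Its expected weight under the belief is its *index*. Let $w_j$ be the index of an uninspected signal $j$, and let $\tilde w_j$ be the random index after inspection.

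**Definition 1.** Strategies and beliefs form a PBE if the following hold.

- *Vehicles best respond:* $s_{ij}>0$ implies $W_{ij}=\min_lW_{il}$.
- *The operator is sequentially rational:* after every history, she minimizes her expected cost until the queue next empties.
- *Beliefs are consistent:* they follow Bayes' rule wherever it applies, and after an outcome they give probability zero to classes that cannot produce it.

We call a profile *credible* if it satisfies the last two conditions.

Emptying times do not depend on any action. A sequentially rational operator therefore also minimizes her long-run average cost, given $s$.

By Little's law, the mean delay of all vehicles is $1/\varepsilon$. Since every vehicle can send $K$,
$$W_K\ge1/\varepsilon\quad\text{whenever vehicles best respond.}\tag{1}$$

## 4. Equilibrium Characterization

In Sec. 4.1 we describe the operator's best response and estimate the delays that it produces. In Sec. 4.2 we define the regimes and state the theorems.

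### 4.1 General properties of PBE

Fix $s$ and consistent beliefs. Let $x$ be the list of indices of the waiting vehicles, and let $V(x)$ be the least expected cost until the queue empties. Write $x+w$ for the list with one more vehicle, of index $w$. Let $D_x(w)$ be that vehicle's expected delay under an optimal strategy. The value of inspecting a claim $j$ that finds the list $x$ is
$$G_j(x)=V(x+w_j)-\mathbb E\,V(x+\tilde w_j).$$

**Lemma 1.**

*(a) The operator is sequentially rational if and only if she always releases a vehicle of largest index, inspects when $G_j(x)>p$, and does not inspect when $G_j(x)<p$.*

*(b) For a claim $j$ that is sent with positive probability,*
$$G_j(x)=\int_{\underline w}^{w_j}\Pr(\tilde w_j<w)D_x(w)\,dw-\int_{w_j}^{c_1}\Pr(\tilde w_j>w)D_x(w)\,dw.\tag{2}$$
*Over their respective ranges, both probabilities integrate to $\kappa_j:=\mathbb E(w_j-\tilde w_j)^+$. Moreover, $\kappa_j\le q_j(c_1-\underline w)$.*

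*(c) $G_j(x+\underline w)=G_j(x)$.*

*Proof.* The number of events until the queue empties has finite moments and does not depend on the strategy. Hence $V$ is finite and satisfies the Bellman equation. A strategy is optimal after every history exactly when it uses only minimizing actions.

For a fixed strategy, the cost from $x+w$ is affine in $w$. Its slope is the added vehicle's expected delay, which lies in $[1,(|x|+1)/\varepsilon]$. Thus $w\mapsto V(x+w)$ is concave, Lipschitz and strictly increasing, and its derivative is $D_x(w)$ wherever it exists. The lists left by two different releases differ in only one index, so (a) follows.

Integrating the derivative from $\tilde w_j$ to $w_j$ and taking expectations gives (2). The two probabilities have equal integrals because $\mathbb E\tilde w_j=w_j$. Let $Z$ be the vehicle's true weight. By Jensen's inequality,
$$\kappa_j\le\mathbb E(w_j-Z)^+=\mathbb E(Z-w_j)^+ .$$
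One of these two integrands vanishes when the claim is true, and both are at most $c_1-\underline w$. This proves (b).

A vehicle of index $\underline w$ can optimally be held until it is alone. Hence $V(y+\underline w)=V(y)+\underline w|y|/\varepsilon+V(\underline w)$ for every list $y$. The extra terms depend only on $|y|$, so they cancel in $G_j$. ∎

A PBE always exists. Let every vehicle send $K$ and be released in order of arrival, and let the operator attribute any claim to class $K$. By Lemma 1, a claim is then not inspected and goes last, so no vehicle deviates. The question is whether there are informative equilibria.

Call a claim *demoted* if it is inspected and its new index is at most $w_K$. For a class-$i$ vehicle that claims $j$, let
$$S_{ij}=\mathbb E[\text{delay}\cdot\mathbf 1\{\text{demoted}\}].$$

**Lemma 2.** *There is $m_0\in(0,\theta_K/2]$, independent of $\varepsilon$, such that every credible profile with $m\le m_0$ satisfies, for all $i$ and all $j<K$,*
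$$|W_{jj}-W_j^*|\le Cm,\qquad |W_{ij}-W_j^*-S_{ij}|\le C(m+\sqrt{\sigma_j}),\qquad S_{ij}\le\frac{2\sqrt{\sigma_j}}{\varepsilon^2},\tag{3}$$
$$\frac1{\varepsilon+m}-C\le\rho\theta_Ks_{KK}W_K\le\frac1\varepsilon.\tag{4}$$
*If only class $K$ misbehaves, then $J-J^*\le C(m+\max_j\sigma_j)$.*

*Proof.* There are finitely many outcomes. By Bayes' rule, a truthful class-$i$ vehicle therefore has index $c_i+O(m)$ in every status that it can reach. In particular, a truthful claim is never demoted if $m_0$ is small.

Consider the vehicles with index above $(c_j+c_{j+1})/2$. They include all truthful vehicles of classes $1,\dots,j$, and otherwise only misbehaving vehicles. By (Q2), the number of waiting truthful vehicles of these classes lies between two M/M/1 queues with rates $\rho\Theta_j+O(m)$. Take means, subtract the same estimate for $j-1$, and apply Little's law. This gives the first bound in (3).

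Let $I$ indicate that a given claim $j$ is inspected. The part of $W_{ij}$ that comes from $\{I=0\}$ does not depend on $i$. All vehicles with index above $w_K$ are claims, so by (Q2) an undemoted claim leaves by the time $U$ empties. The event "inspected but not demoted" thus contributes at most
$$\mathbb E[I(U+1)]/(1-a)\le C\sqrt{\sigma_j},$$
by the Cauchy–Schwarz inequality. Comparing $W_{ij}$ with $W_{jj}$ gives the second bound. Every vehicle leaves by the time $N$ empties, so $S_{ij}\le\mathbb E[I(N+1)]/\varepsilon$. Since $\mathbb E(N+1)^2\le2/\varepsilon^2$, the third bound follows.

The number of waiting truthful vehicles lies between $T$ and $N$, and the classes $j<K$ contribute $O(1)$ to its mean. Little's law gives (4). Finally, if only class $K$ misbehaves, then $J-J^*$ equals the inspection cost per unit time plus $\rho\sum_{j<K}\theta_j(c_j-c_K)(W_{jj}-W_j^*)$. ∎

The next proposition shows how much inspection is necessary. It does not assume sequential rationality, so it also applies to an operator who can commit.

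**Proposition 1.** *Let $\varepsilon\to0$. Suppose that vehicles best respond, that $m\to0$, and that $W_{jj}=o(1/\varepsilon)$ for all $j<K$. Then*
$$W_K\sim\frac1{\theta_K\varepsilon},\qquad d_j\sigma_j\ge(1-o(1))\frac{\varepsilon}{\theta_KL}\quad(j<K).$$

*Proof.* A class $j<K$ has mean delay at most $W_{jj}$. Class $K$ has mean delay $W_K$, because $s_{KK}>0$. The overall mean is $1/\varepsilon$, which gives the first statement.

Given its status, a vehicle's delay does not depend on its class. On $\Omega_{jj}$ the ratio $P_{Kj}/P_{jj}$ is bounded. Therefore
$$W_K\le W_{Kj}\le CW_{jj}+d_j\,\mathbb E[I(N+1)]/\varepsilon .$$
For $t=\lceil(L+\ln L)/\varepsilon\rceil$,
$$\mathbb E[I(N+1)]\le\sigma_jt+\mathbb E(N+1-t)^+=\sigma_jt+\rho^t/\varepsilon\le\sigma_jt+1/L .$$
Hence $d_j\sigma_jt\ge1/\theta_K-o(1)$. ∎

We now bound how much each operator is willing to inspect.

**Proposition 2.** *Let the operator be impartial. Consider a credible profile with $m\le m_0$ in which only class $K$ sends $K$. Then*
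$$\sigma_j\le a^{(1-a)p/(q_j\Delta)-1}\quad(j<K),$$
*with $\sigma_j=0$ if $q_j=0$. For small $\varepsilon$, this applies to every PBE with $m\le m_0$.*

*Proof.* Here $w_K=c_K$, so all vehicles with index above $c_K$ are claims. By (Q1) and (Q2), $D_x(w)\le(U+1)/(1-a)$ for $w>c_K$. Then (2) gives $G_j(x)\le q_j\Delta(U+1)/(1-a)$. Inspection requires $G_j(x)\ge p$, and (Q1) bounds the probability of this event.

In a PBE with $m\le m_0$ and small $\varepsilon$, (1) and (3) give $W_{jj}<W_K$ for $j<K$. Hence only class $K$ sends $K$. ∎

**Proposition 3.** *Let the operator be protective, and let $d_{ij}>0$ for all $j<K$ and $i\ne j$. Consider credible profiles with $\varepsilon\to0$ and $m=O(\varepsilon)$ in which only class $K$ sends $K$. Let $e_j$ be the probability that inspection exposes a claim $j$, and put*
$$y_j=\frac{p\varepsilon^2}{c_Ke_j}\in(0,\infty].$$

*(a) If $y_j=O(1)$, then $S_{ij}\ge1/(C\varepsilon^2)$ for all $i\neq j$.*

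*(b) Suppose that $m=O(\varepsilon^2)$. If $y_j>3L$, then $\sigma_j=O(\varepsilon^3)$. If $y_j\le3L$, then*
$$\sigma_j\sim e^{-y_j},\qquad S_{ij}\sim d_{ij}(y_j+1)e^{-y_j}/\varepsilon^2\quad(i\ne j).\tag{5}$$

*Proof.* Exposed claims have index $0$, and all other claims have index above $w_K=c_K$. So a claim is demoted exactly when it is exposed. Let $n$ be the number of unexposed waiting vehicles. Then $T\le n\le N$.

A vehicle of index $w\in(0,c_K)$ leaves at the first slot that finds no other unexposed vehicle. Thus
$$\frac{n+1}{\varepsilon+m}\le D_x(w)\le\frac{n+1}\varepsilon .$$
On this range, $\Pr(\tilde w_j<w)=e_j$. For $w>c_K$ we have $D_x(w)\le(n+1)/(1-a)$. Also $\kappa_j\le c_1q_j\le Ce_j$. Hence (2) gives
$$e_j(n+1)\Big(\frac{c_K}{\varepsilon+m}-C\Big)\le G_j(x)\le e_j(n+1)\Big(\frac{c_K}\varepsilon+C\Big).\tag{6}$$
Given the past, an exposed vehicle has mean delay between $(T+1)/(\varepsilon+m)$ and $(N+1)/\varepsilon$, however ties are broken.

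In case (a), (6) forces inspection whenever $T\ge C/\varepsilon$. The probability of this event is bounded away from zero, because $m=O(\varepsilon)$. This proves (a).

In case (b), (6) forces inspection if $T+1\ge(1+C\varepsilon)y_j/\varepsilon$, and excludes it if $N+1\le(1-C\varepsilon)y_j/\varepsilon$. For $y_j>3L$, this gives $\sigma_j=O(\varepsilon^3)$.

For $y_j\le3L$, both thresholds have the form $t=y_j/\varepsilon+O(L)$. The variables $T$ and $N$ are geometric with ratio $1-\varepsilon+O(\varepsilon^2)$. Any such variable $Q$ satisfies
$$\Pr(Q\ge t)\sim e^{-y_j},\qquad\mathbb E[(Q+1)\mathbf 1\{Q\ge t\}]\sim(y_j+1)e^{-y_j}/\varepsilon .$$
The upper and lower bounds therefore agree asymptotically, which gives (5). ∎

### 4.2 Equilibrium regimes

For the impartial operator, the regime depends only on the supports of the technology.

1. In **regime A**, $\ \Omega_{ij}\cap\Omega_{Kj}\not\subseteq\Omega_{jj}$ for all $1\le j<i\le K$.
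2. In **regime B**, this condition fails for some pair $j<i$.

Let $m^*(\varepsilon)$ be the infimum of $m$ over all PBE, and define
$$\gamma=\frac{p\,\theta_K(1-\theta_K)}{\Delta}\ln\frac1{1-\theta_K}.$$

**Theorem 1.** *Assume (A1)–(A3), let the operator be impartial, and let $\varepsilon\to0$.*

*(a) For every technology, $m^*(\varepsilon)\ge(1-o(1))\gamma/L$.*

*(b) In regime A, for all small $\varepsilon$ there is a PBE in which only class $K$ misbehaves and*
$$m=O(1/L),\qquad\max_j\sigma_j=O(\varepsilon),\qquad J-J^*=O(1/L).$$
*For $K=2$ and the pass/fail test, $m^*(\varepsilon)\sim\gamma/L$.*

*(c) In regime B, $\liminf m^*(\varepsilon)>0$.*

**Theorem 2.** *Assume (A1)–(A3), let the operator be protective, and let $d_{ij}>0$ for all $j<K$ and $i\neq j$. Fix $\delta\in(0,1)$. For all small $\varepsilon$ there is a PBE with $s_{ii}\ge\delta$ for every $i$. Along any sequence of such PBE with $\varepsilon\to0$, eventually only class $K$ misbehaves, and*
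$$m\sim\frac{p\,\varepsilon^2}{c_KL}\sum_{j<K}\frac{\theta_j}{d_j},\qquad\sigma_j\sim\frac{\varepsilon}{\theta_Kd_jL},\qquad J-J^*=O(\varepsilon/L).$$
*In particular, every $\sigma_j$ attains the lower bound of Proposition 1.*

The proofs are in Appendices A and B. Table 1 compares the cases.

| Operator and technology | Equilibria covered | Misbehavior rate |
|---|---|---|
| Impartial, regime B | all | bounded away from $0$ |
| Impartial, regime A | least misbehavior | $\Theta(1/L)$ |
| Protective, all false claims exposable | all with every $s_{ii}\ge\delta$ | $\Theta(\varepsilon^2/L)$ |

*Table 1: Misbehavior in heavy traffic.*

The analysis has the following implications for the design of inspection.

- **A more informative test can raise misbehavior.** The pass/fail test is in regime A, while for $K\ge3$ the revealing test is in regime B. An impartial operator who learns that a liar belongs to a middle class will not keep it last. If she learns only that it lied, she can attribute the lie to class $K$.
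- **The two kinds of error differ.** A pass/fail test that misses false claims with probability below one stays in regime A. If it fails true claims with any probability in $(0,1)$, it is in regime B.
- **The sanction is credible for different reasons.** In Theorem 1(b), the operator is indifferent about the order within class $K$, and she breaks the tie against caught vehicles. In Theorem 2, she strictly prefers to keep them behind compliant vehicles.

## 5. Carpool Occupancy Example

Let classes 1, 2 and 3 be cars with three, two and one occupants, and let $c_i$ be proportional to occupancy. An impartial operator then minimizes the cost of person-delay plus the cost of inspection. With a sensor that only confirms or refutes the declared occupancy, misbehavior can vanish in heavy traffic. With a sensor that reports the exact count, it cannot.

For scale, we borrow the figures of the toll-free server in [1]. The capacity is 1700 veh/hr, the demand is 1680 veh/hr, and an inspection costs 5 USD. We value time at 50 USD/hr per person and take $\theta_3=0.7$. Then $\varepsilon=1/85$ and $p/c_3=170$.

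For a protective operator with the pass/fail test, the leading terms of Theorem 2 say that about 0.5% of claims are false and about 0.4% are inspected. In [1], a fine of 100 USD leaves at least 5% of priority signals false whenever inspection is used. Our figures are leading asymptotic terms, not exact equilibrium values at this load.

The decay in Theorem 1 is much slower. With these figures $\gamma/L>1$, so that theorem gives no useful numerical estimate at this load.

## 6. Concluding remarks

At a heavily loaded M/M/1 bottleneck with an unobserved queue, the order of release can take the place of a fine, even if the operator commits to neither inspection nor punishment. For an impartial operator, we characterized the technologies under which misbehavior can vanish and found the optimal order of decay. For a protective operator who can expose any false claim, we found the asymptotics of all equilibria in which every class remains partly truthful. Observable queues, class-dependent service times and inspections that block the lane are not covered by our proofs.

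## Appendix A. Proof of Theorem 1

**Part (a).** It suffices to consider a sequence of PBE with $m\le\gamma/L$. By (3), Proposition 1 applies, and it gives $\ln(1/\sigma_j)\le(1+o(1))L$. Proposition 2 then gives
$$q_j\ge(1-o(1))\frac{p(1-a)\ln(1/a)}{\Delta L}\quad(j<K).$$
Since $m\ge(a/\rho)\min_{j<K}q_j$ and $a\to1-\theta_K$, the bound follows.

**Part (c).** Suppose that $m\to0$ along a sequence of PBE with $\varepsilon\to0$. By Proposition 2, $w_K=c_K$ and every $\sigma_j\to0$.

Choose $j<i$ with $\Omega_{ij}\cap\Omega_{Kj}\subseteq\Omega_{jj}$, and let a class-$i$ vehicle claim $j$. An outcome in $\Omega_{jj}$ leaves it the index $c_j+o(1)$. Any other outcome that it can produce excludes class $K$, and so leaves it an index of at least $c_{K-1}$. It is never demoted, and (3) gives $W_{ij}=W_j^*+o(1)$.

On the other hand, $W_{ii}=W_i^*+o(1)$ if $i<K$, and $W_{ii}\ge1/\varepsilon$ if $i=K$. Thus eventually $W_{ij}<W_{ii}$ and $s_{ii}=0$. This contradicts $m\to0$.

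**Part (b).** Step 1 applies to both operators and is used again in Appendix B.

*Step 1: a fixed point.* Take a box $\prod_{j<K}[\underline q_j,\overline q_j]$ with small positive endpoints. For $q$ in the box, let the classes $j<K$ be truthful, and let
$$s_{Kj}=\frac{\theta_jq_j}{\theta_K(1-q_j)}\quad(j<K).$$
Then $q_j$ is the false share of the claims $j$. Use Bayes' rule for the beliefs. After an outcome outside $\Omega_{jj}\cup\Omega_{Kj}$, fix any consistent belief and any optimal continuation.

Call a claim *caught* if its outcome lies in $\Omega_{Kj}\setminus\Omega_{jj}$. Its index is $\underline w$. Every other claim that can occur under $s$ has index
$$\underline w+\frac{c_j-\underline w}{1+\ell q_j/(1-q_j)},$$
where $\ell=P_{Kj}(o)/P_{jj}(o)$ after outcome $o$, and $\ell=1$ without inspection. For a small box, these indices are ordered first by $j$ and then by $\ell$, whatever $q$ is.

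Release these statuses in that order, breaking ties in a fixed way. Release the signals $K$ next, and all caught vehicles last. Within each group, release in order of arrival. This rule always releases a vehicle of largest index.

Let $X$ be the vector that counts the waiting vehicles in each of these statuses with index above $\underline w$. By Lemma 1(c), $G_j$ depends only on $X$ and $q$. An inspection rule is a family of probabilities $\pi(X,j)$. The pairs $(q,\pi)$ form a compact convex set in the product topology.

Each $G_j(X)$ is continuous in $q$, and $W_K$ and $W_{Kj}$ are continuous in $(q,\pi)$. To see this, write each delay as the expected total delay of the relevant vehicles in a busy period, divided by their positive expected number. Truncate these expectations, and the costs defining $V$, after $M$ events. The truncated quantities are continuous functions of finitely many coordinates. The errors vanish uniformly as $M\to\infty$, because the law of the process $N$ does not depend on $(q,\pi)$.

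Map $(q,\pi)$ to the set of pairs $(q',\pi')$ such that

- $q_j'$ maximizes $q_j'(W_K-W_{Kj})$ over $[\underline q_j,\overline q_j]$, for every $j$;
- $\pi'(X,j)$ maximizes $\pi'(X,j)(G_j(X)-p)$ over $[0,1]$, for every $X$ and $j$.

This correspondence has a closed graph and nonempty convex values. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point [15]. By Lemma 1(a), the fixed point is a credible profile. It satisfies
$$q_j<\overline q_j\ \Rightarrow\ W_{Kj}\ge W_K,\qquad q_j>\underline q_j\ \Rightarrow\ W_{Kj}\le W_K.\tag{7}$$

For the rest of this appendix the operator is impartial, $\underline q_j=b_1/L$ and $\overline q_j=b_2/L$. The constants $b_1<b_2$ are chosen below. For any choice we have $m=O(1/L)$, so for small $\varepsilon$ the constants $C$ below do not depend on $b_2$. Regime A with $i=K$ gives $d_j>0$.

*Step 2: the lower endpoint is not attained.* Since $a\le1-\theta_K/2$, Proposition 2 lets us choose $b_1$ so small that $q_j=b_1/L$ implies $\sigma_j\le\varepsilon^5$. In that case (3) gives $W_{Kj}=O(1)$, whereas (4) gives $W_K\to\infty$. This contradicts (7). Hence every $q_j>\underline q_j$, and (7) and (4) give
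$$S_{Kj}\le W_{Kj}\le W_K\le C/\varepsilon\quad(j<K).\tag{8}$$

*Step 3: inspection is rare.* The vehicles counted by $X$ are the uncaught claims. They have priority, and $\pi$ depends only on $X$. So $X$ is a Markov chain in its own right, and its total count is at most $U$. Let $r$ be the rate at which vehicles are caught, and put $\sigma=\max_j\sigma_j$. Then $r\le m\sigma$.

In stationarity, put $N_0=N$ if $X=0$. Otherwise, let $N_0$ be the value of $N$ just before the current excursion of $X$ from $0$ began.

While $X=0$, excursions begin at a rate that does not depend on $N$. They then evolve independently of the past. Hence, given any value of $X$, the variable $N_0$ has the law of $N$ conditioned on $X=0$. In particular, $N_0$ is independent of $X$.

The difference $N-N_0$ is at most the number of arrivals in the current busy period of $U$. This number has bounded mean, because $a\le1-\theta_K/2$. So $\mathbb EN_0\ge1/\varepsilon-C$.

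A class-$K$ vehicle that claims $j$ is caught with probability $d_j\pi(X,j)$. Suppose that it is caught, and let $\tau$ be the first time, from its arrival on, at which $X=0$. None of the $N_0$ earlier vehicles has left by $\tau$, and all of them precede it. Its position $h$ in the release order at $\tau$ is therefore at least $N_0+1$.

Let $R(t)$ be the number of slots minus the number of uncaught arrivals in $(\tau,\tau+t]$. The vehicle leaves when $R$ first reaches $h$. At each new maximum of $R$ we have $X=0$, so the times between new maxima are independent and identically distributed. Since $R(t)/t\to1-(\rho-r)$, their mean is $1/(\varepsilon+r)$. Therefore
$$S_{Kj}\ge\frac{d_j\,\mathbb E[\pi(X,j)(N_0+1)]}{\varepsilon+r}\ge\frac{d_j\sigma_j(1/\varepsilon-C)}{\varepsilon+m\sigma}.$$
Take $j$ with $\sigma_j=\sigma$ and use (8). This gives $\sigma\le C(\varepsilon+m\sigma)$. Since $m\to0$,
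$$\sigma\le C\varepsilon.\tag{9}$$

*Step 4: the upper endpoint is not attained.* Suppose that $X$ consists of $n$ uninspected claims $j$. Then $D_x(w)\ge n+1$ for $w<w_j$, and $D_x(w)\le1/(1-a)$ for $w>w_j$. Also $\kappa_j\ge q_jd_j(w_j-c_K)\ge q_j/C$. By (2),
$$G_j(x)\ge\kappa_j\Big(n+1-\frac1{1-a}\Big).$$
This exceeds $p$ for $n=\lceil C/q_j\rceil$, if $C$ is large enough.

Consider the stationary sequence of events, that is, arrivals and slots. Before an event, $X=0$ with probability at least $1-a$. Each event is independently a claim $j$ with probability at least $\theta_j/3$. If $X=0$ and the next $n+1$ events are claims $j$, then at least one of them is inspected. A union bound gives
$$(n+1)\sigma_j\ge(1-a)(\theta_j/3)^{n+1},$$
so $\sigma_j\ge e^{-C/q_j}$. Together with (9), this gives $q_j\le C/L$. Choose $b_2$ larger than this constant and than $b_1$. Then $q$ is interior, and (7) gives $W_{Kj}=W_K$ for all $j$.

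*Step 5: every class best responds.* Class $K$ is indifferent among all signals. By (4) and (3), $W_K\to\infty$ and $S_{Kj}\to\infty$. A class $i<K$ obtains $W_i^*+o(1)$ by telling the truth, and it has three kinds of deviation.

- Sending $K$ gives $W_K\to\infty$.
- Claiming $j>i$ gives at least $W_j^*-o(1)$, by (3) and (9).
- Claiming $j<i$ gives at least $P_{ij}(\Omega_{Kj}\setminus\Omega_{jj})\,S_{Kj}/d_j$, because all caught vehicles are treated alike. This tends to infinity in regime A.

The profile is therefore a PBE for small $\varepsilon$. Lemma 2 and (9) give $J-J^*=O(1/L)$.

*Step 6: the constant for $K=2$.* For the pass/fail test, $\kappa_1=q_1(1-q_1)\Delta$. In the state of Step 4, every later truthful claim overtakes a vehicle of index $w<w_1$. So $D_x(w)\ge(n+1)/(1-\rho\theta_1)$ for such $w$. Hence $G_1(x)>p$ for some
$$n\sim\frac{p\theta_2}{q_1\Delta}.$$

Busy periods of $U$ begin at rate $a(1-a)$. Until the first inspection in such a period, $X$ consists of $U$ uninspected claims. So an inspection occurs whenever $U$ reaches $n+1$. By the gambler's ruin formula, this happens with probability $(1-a)a^n/(1-a^{n+1})$.

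Inspections occur at rate $a\sigma_1$, so $\sigma_1\ge(1-a)^2a^n$. Now (9) gives $n\ln(1/a)\ge L-C$. Since $a\to\theta_1$ and $m\sim\theta_1q_1$, we obtain $m\le(1+o(1))\gamma/L$. This matches part (a). ∎

## Appendix B. Proof of Theorem 2

*Existence.* Apply Step 1 of Appendix A. Since only class $K$ misbehaves there, $e_j=d_jq_j$. Choose the box so that each $y_j$ ranges over $[L/2,2L]$. Then $m=O(\varepsilon^2)$, and (4) gives $W_K\sim1/(\theta_K\varepsilon)$. Both endpoints contradict (7):

- If $q_j=\overline q_j$, then $y_j=L/2$. For small $\varepsilon$, (5) gives $W_{Kj}\ge\varepsilon^{-3/2}>W_K$.
- If $q_j=\underline q_j$, then $y_j=2L$. Now (3) and (5) give $W_{Kj}=O(L)<W_K$.

Hence $q$ is interior, and $W_{Kj}=W_K$ for every $j$. By (3), $S_{Kj}\to\infty$. By (5), $S_{ij}\to\infty$ for all $i\ne j$. Every class $i<K$ therefore strictly prefers its bounded truthful delay. The profile is a PBE, and every $s_{ii}\to1$.

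*A first bound for all equilibria.* Take any sequence of PBE with $s_{ii}\ge\delta$ for all $i$. Let $m'$ be the fraction of vehicles that make false claims, and let $d>0$ be the least $d_{ij}$ with $i\neq j$.

The operator could inspect every claim and release exposed vehicles last. Unexposed vehicles would then form an M/M/1 queue of rate at most $\rho(1-dm')$, and exposed vehicles would cost her nothing. Her equilibrium cost is no larger than the cost of this strategy. By (1), the truthful vehicles of class $K$ alone cost her at least $c_K\rho\theta_K\delta/\varepsilon$ in equilibrium. Thus
$$\frac{c_K\rho\theta_K\delta}{\varepsilon}\le p+\frac{c_1}{\varepsilon+\rho dm'},$$
and so $m'=O(\varepsilon)$.

Because $s_{jj}\ge\delta$, truthful claims $j$ have index $c_j-O(\varepsilon)>c_K\ge w_K$. Also $a\le1-\theta_K+m'$. By (Q1) and (Q2), $W_{jj}\le\mathbb E[U+1]/(1-a)=O(1)$. In view of (1), only class $K$ sends $K$. Hence $m=m'=O(\varepsilon)$, and Lemma 2 and Propositions 1 and 3 apply.

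*The asymptotics.* Suppose that some $y_j$ is bounded along a subsequence. Proposition 3(a) and (4) give $W_{ij}>W_K$ for all $i\ne j$. Then no claim $j$ is false, so $y_j=\infty$, a contradiction. Thus every $y_j\to\infty$. Since $q_j\le e_j/d$, it follows that $m=o(\varepsilon^2)$.

Propositions 1 and 3(b) now exclude $y_j>3L$. So $q_j>0$ and (5) holds. Class $K$ sends $K$, which gives $W_{Kj}\ge W_K\to\infty$. By (3) and (5), $S_{ij}\to\infty$ for all $i\ne j$. Eventually, therefore, only class $K$ misbehaves.

Since $q_j>0$, class $K$ sends $j$ with positive probability. Hence $W_{Kj}=W_K\sim1/(\theta_K\varepsilon)$. By (3) and (5),
$$\theta_Kd_j(y_j+1)e^{-y_j}\sim\varepsilon .$$
It follows that $y_j\sim L$. Using $e_j=d_jq_j$, we obtain
$$q_j\sim\frac{p\varepsilon^2}{c_Kd_jL},\qquad\sigma_j\sim e^{-y_j}\sim\frac{\varepsilon}{\theta_Kd_jL}.$$
Finally, $m\sim\sum_{j<K}\theta_jq_j$, and Lemma 2 gives $J-J^*=O(\varepsilon/L)$. ∎
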